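\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Adaptive Testing of Arbitrarily Many Moment Inequalities without Entropy or Stability Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We propose a test for an arbitrary family of moment inequalities, finite or infinite. The test repeatedly selects an inequality on about half of the sample, by any rule the researcher likes, and evaluates it on the other half. It is calibrated by a conditioning argument modelled on the conditional chi-squared test of Cox and Shi. For i.i.d.\ data, we prove that the test is uniformly asymptotically valid whenever the fourth central moments of the individual moment functions are uniformly bounded. Nothing is assumed about the number of inequalities, their entropy or correlation, or the stability of the rule, and the sample moments need not jointly obey a central limit theorem or a law of large numbers. When averages over splits are computed exactly, the test is not randomized. If the selected inequalities are asymptotically binding and one of two nondegeneracy conditions holds, the null rejection probability tends to the nominal level as first the sample size and then a horizon parameter grow. If the rule settles on one binding inequality with positive variance, the same limit gives the full-sample one-sided $t$-test.
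\end{abstract}

\section{Introduction}

Many economic models imply far more inequalities than there are observations. One conditional moment inequality yields an unconditional inequality for every nonnegative instrument. Models with multiple equilibria can yield one for every set of outcomes. A claim that no treatment rule improves on the status quo yields one for every rule. In each case most of the inequalities may be slack, and a good test should not be charged for those.

\citet{CoxShi2023}, building on \citet{Mohamad2020}, show how to avoid that charge when the number of moments is fixed. Their conditional chi-squared (CC) test counts only the inequalities that are active in the sample. A refinement of it has exact size, and reduces to the one-sided $t$-test when all but one inequality are distant. The theory rests on a normal approximation to the vector of sample moments and on a consistent, invertible estimator of its variance. Cox and Shi leave the high-dimensional case open and name variance estimation as the main obstacle. The later test of \citet{CSS2025} also starts from an asymptotically normal estimator.

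The standard tests for large families likewise limit the size of the family. \citet{AndrewsShi2013,AndrewsShi2017}, \citet{LSW2010} and \citet{FangSantos2019} rely on weak convergence of an empirical process. \citet{CCK2019} allow $p$ inequalities if $\log p$ grows more slowly than a fractional power of $n$. \citet{KoningBekker2019} obtain exact tests by assuming a symmetric distribution. Such conditions exclude, for example, the family of all bounded nonnegative instruments, even though a researcher with a modern regression method can search that family effectively.

This paper shows that the conditioning idea behind the CC test needs no limit on the family. We construct an \emph{out-of-bag conditional} (OBC) test. Its input is any rule that uses a subsample to select an inequality that is likely to be violated. The test reweights the observations along a path determined by the rule's prediction residuals, and asks whether the actual sample lies unusually far along that path. We prove three things for i.i.d.\ data with bounded fourth moments.

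First, the test is asymptotically valid, uniformly over distributions, families of inequalities and selection rules. It yields a lower confidence bound for the largest violation. The test has a horizon parameter $H$, and validity holds for every fixed $H$.

Second, the bound falls short of the true violation of the selected inequality by no more than $O_p(n^{-1/2})$ plus a term of the order of the rule's own mean-square selection error. The size of the family matters only through that error.

Third, suppose that the selected inequalities bind up to $o(n^{-1/2})$ in mean square. Then the test is size-exact in the limit $n\to\infty$, $H\to\infty$, in each of two settings. In one, the rule is arbitrary and the selected moment functions covary positively with some fixed function. In the other, the rule selects the largest sample mean from a bounded family that obeys a uniform law of large numbers, and an observable nondegeneracy condition holds. If the rule converges to a single nondegenerate inequality, the same limit recovers the full-sample $t$-test, so the splitting costs nothing.

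Validity without entropy conditions is easy to obtain from a single sample split, as in \citet{KimRamdas2024}, or from a sequential construction, as in \citet{LvdL2016}. The conclusion then depends on an arbitrary split or ordering. Averaging over splits removes that dependence, but the average is generally not normal when several inequalities bind. The literature has dealt with this in three ways. One is to bound the distribution of the aggregate, which is conservative \citep{DDR2020,CDDF2018}. Another is to assume or enforce enough stability for a central limit theorem: see \citet{Bayle2020} and \citet{AusternZhou2020} for cross-validation, \citet{ShiLuSong2020} for subsamples of size $o(n)$, and \citet{ZhangLeeLei2024} and \citet{Whitehouse2025} for smoothing with a tuned temperature. A third is to estimate the distribution of the aggregate by subsampling, which requires conditions on its limiting behavior \citep{GuoShah2025}. We calibrate the aggregate without any of these devices, and the rule keeps half of the sample. To our knowledge, no earlier nonrandomized test combines validity for all families and all rules with the rate and exactness properties above.

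Several ingredients are borrowed. Out-of-bag evaluation is due to \citet{Breiman1996}, and \citet{Soloff2024} show that averaging over subsamples stabilizes any bounded algorithm. We use a higher-order form of that fact, derived from the Fourier expansion on the cube \citep{ODonnell2014}. The link between a divergence identity and the change of measure along a flow is classical in Gaussian spaces \citep{Stein1981,Cruzeiro1983}, and weighting along orbits is used for Monte Carlo integration by \citet{RVE2019}. What is new is that the flow of subsampling weights satisfies this change-of-measure identity in the limit, for non-Gaussian data and with no restriction on dimension.

Section 2 defines the test and states the results. Section 3 gives applications, and Section 4 concludes. The appendix contains the proofs.

\section{Inference with Arbitrarily Many Inequalities}

Let $W_1,\dots,W_n$ be observations with distribution $F$, and write $Fg=\E_F\,g(W)$. Let $\G$ be a family of real-valued moment functions. We assume that the largest violation,
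\begin{equation}
\nu=\sup_{g\in\G}Fg,
\end{equation}
is finite, and we test $H_0:\nu\le0$. If the moment functions depend on a structural parameter, a confidence set follows by test inversion.

A \emph{selection rule} assigns to each $S\subseteq\{1,\dots,n\}$ a function $\hat g_S\in\G$ that depends only on $S$ and $(W_i)_{i\in S}$. It may, but need not, maximize $\sum_{i\in S}g(W_i)$.

\subsection{Test Construction}

Let $\bar g_S$ be the average of $\hat g_S(W_i)$ over $i\notin S$, and let it be zero if there is no such $i$. For $c\in\R$, define the out-of-bag statistic and the vector of out-of-bag residuals by
\begin{equation}
t(S,c)=\frac{2}{\sqrt n}\sum_{i\notin S}\big(\hat g_S(W_i)-c\big),\qquad
u_i(S)=\frac{2}{\sqrt n}1\{i\notin S\}\big(\hat g_S(W_i)-\bar g_S\big).
\end{equation}
For $x\in\R^n$, let $P_x$ be the distribution under which each $i$ belongs to $S$ independently with probability $(1+x_i)/2$, truncated to $[0,1]$. Thus $P_0$ draws a random half-sample. We write $|\cdot|$ for the Euclidean norm.

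Fix a horizon $H>0$, a number of steps $N$, and a number of draws $B\in\{1,2,\dots,\infty\}$. Let $h=H/N$, $\hat x_0=0$ and $Y_0(c)=0$.

\begin{enumerate}
\item[Step 1.] For $k=0,1,\dots,2N-1$, draw $B$ independent subsets from $P_{\hat x_k}$. Let $\bar u$ and $\bar t(c)$ be the averages of $u(S)$ and $t(S,c)$ over the draws, or their expectations under $P_{\hat x_k}$ if $B=\infty$. Set
\[
\hat x_{k+1}=\hat x_k+h\bar u,\qquad Y_{k+1}(c)=Y_k(c)+h\bar t(c).
\]
\item[Step 2.] For $k=0,-1,\dots,-N+1$, compute $\bar u$ and $\bar t(c)$ in the same way and set
\[
\hat x_{k-1}=\hat x_k-h\bar u,\qquad Y_{k-1}(c)=Y_k(c)-h\bar t(c).
\]
\item[Step 3.] With $w_k(c)=\exp\{-Y_k(c)-|\hat x_k|^2\}$, let
\begin{equation}
p_n(c)=\frac{\sum_{k=0}^{N}w_k(c)+2\sum_{k=N+1}^{2N}w_k(c)}{\sum_{k=-N}^{N}w_k(c)+2\sum_{k=N+1}^{2N}w_k(c)}.\label{pn}
\end{equation}
\end{enumerate}
The OBC test rejects $H_0$ if $p_n(0)\le\alpha$. The function $p_n$ is continuous and nondecreasing, and the associated lower confidence bound for $\nu$ is
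\begin{equation}
L_n=\sup\{c:p_n(c)\le\alpha\}.
\end{equation}
The path $\hat x_k$ does not depend on $c$, so one run gives both the test and the bound. With $B=1$ the rule is fitted $3N$ times. With $B=\infty$ the procedure is a deterministic function of the data, and it ignores the order of the observations if the rule does.

The construction parallels the CC test. Let $X\sim N(\mu,I)$, let $\hat\mu$ be the projection of $X$ on the null polyhedron, let $T=|X-\hat\mu|^2>0$, and let $\hat r$ be the rank of the active inequalities. Along the ray $\hat\mu+e^s(X-\hat\mu)$, the least favorable conditional density of $s$ is proportional to $\exp(\hat rs-e^{2s}T/2)$. The CC $p$-value is the share of this mass on $s\ge0$. The slope of the log density at $s=0$ is $-(T-\hat r)$, and $T-\hat r$ is Stein's unbiased estimate of the true violation $(X-\hat\mu)'(\mu-\hat\mu)$ of the selected inequality.

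The OBC test replaces $T-\hat r$ by an out-of-bag estimate, which is unbiased without normality. It replaces the ray by a path of subsampling weights. The factor $2$ in (\ref{pn}) pays for cutting the path at a finite horizon.

\subsection{A Simple Example}

Suppose that $\G$ contains one function $g$, with sample mean $\bar g$ and sample variance $\hat\sigma^2$. Let $Z=\sqrt n(\bar g-c)$. At time $s=kh$ the path is approximately $\hat x_{k,i}=s(g(W_i)-\bar g)/\sqrt n$. Moving forward draws large observations into $S$, which lowers the mean of $t(S,c)$ to about $Z-s\hat\sigma^2$. Since $|\hat x_k|^2\approx s^2\hat\sigma^2$,
\[
w_k(c)\approx\exp\big(-Zs-\hat\sigma^2s^2/2\big).
\]
For large $H$, the share of this mass on $s\ge0$ is $1-\Phi(Z/\hat\sigma)$. This is the $p$-value of the one-sided $t$-test on the full sample. With several binding inequalities the selection changes from one subsample to the next, the path bends, and $w_k$ is no longer a normal curve.

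\subsection{Asymptotics}

We call $(F,\G,\hat g)$ a \emph{design}. Every part of a design, including the sample space, may change with $n$. The constant $\sigma$ below is fixed and need not be known.

\begin{assumption}\label{a1}
\textup{(a)} $W_1,\dots,W_n$ are i.i.d.\ with distribution $F$.
\textup{(b)} $\hat g_S(w)$ is jointly measurable in $w$ and $(W_i)_{i\in S}$.
\textup{(c)} $F|g-Fg|^4\le\sigma^4$ for every $g\in\G$.
\end{assumption}

In unconditional expectations and probabilities involving $S$, the set $S$ is drawn from $P_0$ independently of the data.

\begin{theorem}\label{t1}
Fix $H>0$ and $\alpha\in(0,1/2]$. Let $N=N_n\to\infty$, and let $B=B_n$ be arbitrary.
\begin{enumerate}
\item[\textup{(a)}] With the supremum taken over all designs that satisfy Assumption \ref{a1},
\[
\limsup_{n\to\infty}\ \sup\ \Pr\big(p_n(\nu)\le\alpha\big)\le\alpha .
\]
Consequently the OBC test has uniform asymptotic level $\alpha$, and $L_n\le\nu$ with uniform asymptotic probability at least $1-\alpha$.
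\item[\textup{(b)}] Take any sequence of such designs and any constants $\tau_n$. Let $\Delta_n^2=\E[(\tau_n-F\hat g_S)_+^2]$. Then
\[
(\tau_n-L_n)_+=O_p\big(n^{-1/2}+\Delta_n\big).
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.} (1) Assumption \ref{a1}(c) concerns one moment function at a time. There is no envelope, no entropy bound and no lower bound on any variance. The rule may be discontinuous or inconsistent. The number of steps may grow at any rate, regardless of $\G$.

(2) Part (b) is the power guarantee. The test is consistent whenever the rule finds violations of size $\tau_n$ with $\sqrt n\,\tau_n\to\infty$ and $\Delta_n/\tau_n\to0$. If $\G$ consists of $p\ge2$ uniformly bounded functions and the rule selects the largest sample mean, then $\tau_n=\nu$ gives $(\nu-L_n)_+=O_p(\sqrt{\log p/n})$. The rate is $n^{-1/2}$ whenever the rule's root mean square error is of that order, however large the family is.

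(3) The proof has two main steps. Every average over subsamples is a polynomial in $x$ whose derivatives are bounded independently of $n$ and $\G$. This lets us compare the path with the path obtained after deleting one observation, and yields an integration-by-parts formula. The formula implies that, in the limit, the weights are the conditional density of the sample's position on its own path. Slack inequalities can only move weight in the conservative direction. \qed

\medskip
Exactness requires that the selected inequalities bind and that the path does not stall or circle. Either part of the next assumption rules out stalling and circling. Let $\E_0$ denote expectation over $S\sim P_0$ with the data fixed.

\begin{assumption}\label{a2}
One of the following holds.
\begin{enumerate}
\item[\textup{(i)}] There are a constant $c_0>0$ and nonrandom functions $f=f_n$, with $F|f-Ff|^4\le\sigma^4$, such that $\Pr(\mathrm{Cov}_F(f,\hat g_S)\ge c_0)\to1$.
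\item[\textup{(ii)}] The functions in $\G$ are bounded by a fixed constant, $\hat g_S$ maximizes $\sum_{i\in S}g(W_i)$ over $\G$, and
\[
\E\sup_{g\in\G}\Big|\frac1n\sum_{i=1}^ng(W_i)-Fg\Big|\to0,\qquad
\lim_{c\downarrow0}\limsup_{n\to\infty}\Pr\big(|\E_0u(S)|^2<c\big)=0 .
\]
The supremum is assumed measurable.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{t2}
Let $\alpha$, $N_n$ and $B_n$ be as in Theorem \ref{t1}. Take a sequence of designs that satisfies Assumption \ref{a1} and
\begin{equation}
n\,\E\big[(\nu-F\hat g_S)^2\big]\to0.\label{bind}
\end{equation}
\begin{enumerate}
\item[\textup{(a)}] For each $H$, $p_n(\nu)$ differs by $o_p(1)$ from its nonrandomized version with $B=\infty$.
\item[\textup{(b)}] If Assumption \ref{a2} holds, then $\displaystyle\lim_{H\to\infty}\liminf_{n\to\infty}\Pr(L_n>\nu)=\alpha$.
\item[\textup{(c)}] Suppose instead that there are nonrandom $g^*=g^*_n\in\G$ with $\E\,\mathrm{Var}_F(\hat g_S-g^*)\to0$ and $\mathrm{Var}_F(g^*)\to\sigma_*^2>0$. Then for each $H$,
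\[
\sqrt n(L_n-\nu)=\frac1{\sqrt n}\sum_{i=1}^n\big(g^*(W_i)-Fg^*\big)-q_H+o_p(1),
\]
where the constant $q_H$ tends to $\sigma_*\Phi^{-1}(1-\alpha)$ as $H\to\infty$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.} (1) Condition (\ref{bind}) holds trivially when all inequalities bind. It also allows any number of slack inequalities, provided the rule selects them rarely enough. In this sense distant inequalities are irrelevant, as they are for the CC test.

(2) Part (b) does not require the selection to converge. Under Assumption \ref{a2}(i) it does not restrict the size of $\G$ either. Under Assumption \ref{a2}(ii) it needs a uniform law of large numbers but no central limit theorem. For $p$ bounded functions, $\log p=o(n)$ suffices for that law.

(3) The last condition in Assumption \ref{a2}(ii) says that the residuals do not average out across subsamples. It can fail, for instance, when the rule picks one of very many nearly independent binding inequalities. The test is then still valid, but it may be conservative. \qed

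\section{Applications}

\begin{example}[Conditional moment inequalities]
Consider the hypothesis $\E[\psi(W)\mid Z]\le0$, where $\E\psi^4$ is bounded and $Z$ has any dimension. Let $\G$ contain $\psi(W)I(Z)$ for \emph{every} measurable $I$ with values in $[0,1]$. Then $\nu=\E[(\E[\psi\mid Z])_+]$. With continuously distributed $Z$, the largest sample mean converges to $\E\psi_+$, which generally exceeds $\nu$, so even the uniform law of large numbers fails.

A natural rule fits any regression of $\psi$ on $Z$ and lets $\hat I_S$ be the indicator that the fit is positive. Theorem \ref{t1} applies whatever the regression method. Suppose the inequality binds for almost every $Z$, and $F(\psi^2\hat I_S)\ge c_0$ with probability approaching one. Then Assumption \ref{a2}(i) holds with $f=\psi$, and Theorem \ref{t2}(b) applies.
\end{example}

\begin{example}[Many inequalities]
Let $g_1,\dots,g_p$ be independent under $F$, with unit variances and bounded fourth central moments. Let $\G=\{\sum_j\lambda_jg_j:\lambda\ge0,\ |\lambda|=1\}$, which satisfies Assumption \ref{a1}(c). Following the CC test, let the rule put equal weight on the set $\hat J$ of inequalities violated in the subsample, with any fixed choice if $\hat J$ is empty. If all inequalities bind and $f=p^{-1/2}\sum_jg_j$, then $\mathrm{Cov}_F(f,\hat g_S)=(\#\hat J/p)^{1/2}$ for nonempty $\hat J$. This converges in probability to $2^{-1/2}$ as $n,p\to\infty$. Theorem \ref{t2}(b) therefore applies however fast $p$ grows.
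\end{example}

\begin{example}[Finitely many inequalities]
Fix $F$ and $\G=\{g_1,\dots,g_p\}$, with finite fourth moments and a nonsingular variance matrix $\Sigma$. Let the rule select the largest sample mean. A nonmaximal inequality is selected with probability $O(n^{-2})$, so (\ref{bind}) holds. Assumption \ref{a2}(i) holds with $f$ proportional to $\mathbf 1'\Sigma^{-1}(g_1,\dots,g_p)'$. Thus Theorem \ref{t2}(b) applies for every pattern of binding and slack inequalities.
\end{example}

\begin{example}[Linear nuisance parameters]
Suppose that $Fg\le D\delta$ for some $\delta$, where $g=(g_1,\dots,g_p)'$ has uniformly bounded fourth central moments and the matrix $D$ is known and nonrandom. Take $\G=\{\lambda'g:\lambda\ge0,\ D'\lambda=0,\ \mathbf 1'\lambda=1\}$, assumed nonempty. The largest subsample mean is found by one linear program. Theorem \ref{t1} holds with no restriction on $p$, the dimension of $\delta$, or the rank of $D$.
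\end{example}

\section{Conclusion}

The CC test conditions on a ray determined by the active inequalities. We have shown that a path of subsampling weights can play the same role when the sample moments admit no joint normal approximation. For i.i.d.\ data with bounded fourth moments, the resulting test is asymptotically valid for every family of inequalities and every selection rule.

The results have limits. They are asymptotic, the constants in the proofs grow quickly with $H$, and we report no simulations. Power depends on the rule and on $H$. Exactness is proved only as $H\to\infty$, and only under the conditions of Theorem \ref{t2}. We do not cover dependent data or estimated coefficients on nuisance parameters.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{t1}}

It suffices to consider an arbitrary sequence of designs satisfying Assumption \ref{a1}. The letter $C$ denotes constants that do not depend on $n$ or on the design, but may depend on $\sigma$ and on the other fixed quantities in the statement at hand. For arrays, $|\cdot|$ is the square root of the sum of squared entries.

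Let $\epsilon_i=2\cdot1\{i\in S\}-1$. For a vector-valued function $a(S)$, with the data fixed, define
\[
\|a\|=(\E_0|a|^2)^{1/2},\qquad \E_xa=\E_0\Big[a(S)\prod_{i=1}^n(1+x_i\epsilon_i)\Big],\quad x\in\R^n .
\]
The function $x\mapsto\E_xa$ is affine in each coordinate. On $[-1,1]^n$ it is the expectation under $P_x$.

Write $g^\circ=g-Fg$, and define
\begin{gather*}
\xi_i(S)=n^{-1/2}\,\hat g^\circ_{S\setminus\{i\}}(W_i),\qquad u_i^\circ(S)=2\cdot1\{i\notin S\}\,\xi_i(S),\qquad \zeta(S)=\sum_iu_i^\circ(S),\\
V(x)=\E_x\xi,\qquad M(x)=\sum_i(1+x_i)V_i(x).
\end{gather*}
Since $\xi_i$ does not depend on $\epsilon_i$, the function $V_i$ does not depend on $x_i$, and $M$ is affine in each coordinate. For the same reason, $\|\xi\|^2=\|u^\circ\|^2/2$ and
\begin{equation}
\E_xu_i^\circ=(1-x_i)V_i(x),\qquad M(x)=\E_x\zeta+2x'V(x).\label{ident}
\end{equation}
We also carry along a scalar $\eta(S)$ that depends only on $S$ and $(W_i)_{i\in S}$ and satisfies $\sup_n\E\eta^2<\infty$. It is zero in the proof of Theorem \ref{t1}. Let
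\[
\Lambda(x)=\E_x\eta,\qquad Z(x)=(M(x),\Lambda(x))',\qquad Q=1+\|\zeta\|+\|\eta\|.
\]

Given $S$ and $(W_i)_{i\in S}$, the entries $u_i^\circ$ with $i\notin S$ are i.i.d.\ with mean zero. In particular $|u^\circ|^2$ has conditional mean at most $4\sigma^2$ and conditional variance at most $16\sigma^4/n$. The vector $u$ is obtained by centering these entries at their average, so $|u|\le|u^\circ|$. It follows that
\begin{equation}
\E|u^\circ|^4+\E\zeta^4\le C,\quad
\E(|u^\circ|-2\sigma)_+^2\le\frac{4\sigma^2}{n},\quad
\E|u-u^\circ|^2\le\frac{4\sigma^2}{n},\quad
\E\xi_i^4\le\frac{\sigma^4}{n^2}.\label{mom}
\end{equation}
Hence $\E Q^2\le C$. Let $\delta_n=n^{-1/16}$ and
\[
G_n=\Big\{\|(|u^\circ|-2\sigma)_+\|\le\delta_n,\ \max_i\|\xi_i\|\le\delta_n\Big\}.
\]
By (\ref{mom}) and Markov's inequality, $\Pr(G_n^c)\le Cn^{-3/4}$. On $G_n$ we have $\|\xi\|\le C$.

\subsection{Auxiliary Lemmas}

The first lemma is the reason that dimension plays no role.

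\begin{lemma}\label{l1}
For every $a(S)$, $x\in\R^n$ and integer $k\ge0$, $\ |\nabla^k\E_xa|^2\le2^kk!\,e^{2|x|^2}\|a\|^2$.
\end{lemma}

The second lemma compares the ideal path with the path that omits one observation. Let $e_i$ be the $i$th unit vector. Let $x_s$ solve $\dot x=V(x)$ with $x_0=0$, and let $\mathcal J_s$ be the Jacobian of the solution with respect to its initial value. Let $y^i_s$ start at $-e_i$, keep its $i$th coordinate at $-1$, and solve $\dot y_j=V_j(y)$ for $j\ne i$. Define $\omega_n(s)=(m_n(s),\ell_n(s))'=Z(x_s)$ on $G_n$, and $\omega_n=0$ otherwise.

\begin{lemma}\label{l2}
Fix $K<\infty$. For large $n$, on $G_n$, all these solutions exist on $[-K,K]$, and for $|s|\le K$:
\begin{gather}
|x_s|\le C,\qquad \max_j|x_{s,j}|\le C\delta_n,\qquad |\omega_n(s)|+|\omega_n'(s)|+|\omega_n''(s)|\le CQ,\label{apriori}\\
\sum_i\big|Z(x_s)-Z(y_s^i)-\nabla Z(x_s)\mathcal J_se_i\big|\le CQ,\qquad \sum_i|Z(x_s)-Z(y^i_s)|^2\le CQ^2.\label{loo}
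\end{gather}
\end{lemma}

For a path $\omega=(m,\ell)'$ on $\R$, let $T_s\omega=\omega(\cdot+s)$ and $J_s=J_s(\omega)=\exp(-\int_0^sm)$. Note that $J_{s+r}(\omega)=J_s(\omega)J_r(T_s\omega)$. The third lemma is the key result.

\begin{lemma}\label{l3}
Every subsequence has a further subsequence along which $\omega_n$ converges in distribution in $C^1[-K,K]$, for every $K$, to a process $\omega$ on $\R$. For every $s\in\R$ and every measurable $\Psi\ge0$,
\begin{equation}
\E[\Psi(T_s\omega)J_s]=\E\Psi(\omega).\label{qi}
\end{equation}
\end{lemma}

Applying (\ref{qi}) at time $-s$ to $\Psi\circ T_s$ gives the equivalent form
\begin{equation}
\E\Psi(T_s\omega)=\E[\Psi(\omega)J_{-s}].\label{qi2}
\end{equation}
The continuous counterpart of (\ref{pn}) is
\[
\pi_H(\omega)=\frac{\int_0^HJ_s\,ds+2\int_H^{2H}J_s\,ds}{\int_{-H}^HJ_s\,ds+2\int_H^{2H}J_s\,ds}.
\]

\begin{lemma}\label{l4}
If $\omega$ satisfies \textup{(\ref{qi})}, then $\Pr(\pi_H(\omega)\le\alpha)\le\alpha$ for all $H>0$ and $\alpha\in(0,1/2]$.
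\end{lemma}

The last lemma connects the algorithm to the ideal path. Let $Y_k^\circ$, $w_k^\circ$ and $p_n^\circ$ be computed from the algorithm's own draws, with $\zeta(S)$ in place of $t(S,c)$. For a function $a(S)\ge0$, let $\mathcal S(a)$ be $h$ times the sum, over all $3N$ steps, of the average of $a(S)$ at that step.

\begin{lemma}\label{l5}
\textup{(a)} $\max_k|\log w_k^\circ+\int_0^{kh}m_n|=o_p(1)$, and $p_n^\circ-\pi_H(\omega_n)=o_p(1)$.
\textup{(b)} For any measurable $a_n(S)\ge0$, which may depend on the data, $\mathcal S(a_n)=O_p((\E a_n^2)^{1/2})$.
\end{lemma}

\subsection{Proof of Theorem \ref{t1}}

Let $\gamma(S)=2(n-\#S)/n\in[0,2]$, so that $\E(\gamma-1)^2=1/n$. By definition,
\begin{equation}
t(S,c)=\zeta(S)+\sqrt n\,\gamma(S)\,(F\hat g_S-c).\label{decomp}
\end{equation}

\underline{Part (a)}. Since $F\hat g_S\le\nu$, we have $t(S,\nu)\le\zeta(S)$. Thus $w_k(\nu)\ge w_k^\circ$ for $k\ge0$ and $w_k(\nu)\le w_k^\circ$ for $k<0$, which gives $p_n(\nu)\ge p_n^\circ$. Along any subsequence supplied by Lemma \ref{l3}, Lemma \ref{l5}(a) and the continuity of $\pi_H$ show that $p_n^\circ$ converges in distribution to $\pi_H(\omega)$. By the portmanteau theorem and Lemma \ref{l4},
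\[
\limsup\Pr(p_n(\nu)\le\alpha)\le\Pr(\pi_H(\omega)\le\alpha)\le\alpha .
\]
The sequence of designs and the subsequence were arbitrary, so the uniform bound follows. The remaining claims hold because $p_n$ is nondecreasing.

\underline{Part (b)}. Let $c=\tau_n-z/\sqrt n$ with $z\ge0$. By (\ref{decomp}),
\[
t(S,c)\ge\zeta(S)-2\sqrt n(\tau_n-F\hat g_S)_++z\gamma(S).
\]
Define $D_n=\max_k|\log w_k^\circ|+2\sqrt n\,\mathcal S((\tau_n-F\hat g_S)_+)$. By Lemmas \ref{l2} and \ref{l5}, $D_n=O_p(1+\sqrt n\Delta_n)$ and $\mathcal S(|\gamma-1|)=o_p(1)$. With probability approaching one, therefore, for all $z\ge0$,
\[
\log w_k(c)\le D_n\quad(k\ge0),\qquad \log w_k(c)\ge zH/4-D_n\quad(k\le-N/2).
\]
Then $p_n(c)\le8\exp(2D_n-zH/4)$. This is at most $\alpha$ for $z=(4/H)(2D_n+\log(8/\alpha))$, so $L_n\ge\tau_n-z/\sqrt n$ for that $z$. \qed

\subsection{Proof of the Auxiliary Lemmas}

\begin{proof}[Proof of Lemma \ref{l1}]
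Expand $a(S)=\sum_A\hat a_A\prod_{i\in A}\epsilon_i$ over subsets $A$ of $\{1,\dots,n\}$. Then $\|a\|^2=\sum_A|\hat a_A|^2$ and $\E_xa=\sum_A\hat a_Ax^A$, where $x^A=\prod_{i\in A}x_i$. Derivatives with a repeated index vanish. For a set $I$ of $k$ indices, the Cauchy--Schwarz inequality gives
\[
|\partial_I\E_xa|^2=\Big|\sum_{A\supseteq I}\hat a_Ax^{A\setminus I}\Big|^2\le\prod_i(1+2x_i^2)\sum_{A\supseteq I}2^{k-\#A}|\hat a_A|^2 .
\]
Sum over $I$, use $\binom{\#A}{k}\le2^{\#A}$, and multiply by the $k!$ orderings of $I$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
We work on $G_n$. For $x\in[-1,1/2]^n$, (\ref{ident}) and Lemma \ref{l1} give
\[
|V(x)|\le2\E_x|u^\circ|\le4\sigma+2e^{|x|^2}\delta_n,\qquad |V_j(x)|\le e^{|x|^2}\delta_n .
\]
Let $r=(4\sigma+1)K+2$. For large $n$, as long as a solution stays in $[-1,1/2]^n$ and in the ball of radius $r$, its speed is at most $4\sigma+1$ and each coordinate has speed at most $C\delta_n$. Hence none of the solutions leaves this set for $|s|\le K$. This proves existence and the first two bounds in (\ref{apriori}).

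By Lemma \ref{l1} and (\ref{ident}), on any fixed ball the derivatives of orders zero to three are bounded by $C$ for $V$ and by $CQ$ for $Z$. The chain rule gives the third bound in (\ref{apriori}). Since $\dot{\mathcal J}_s=\nabla V(x_s)\mathcal J_s$, the operator norm of $\mathcal J_s$ is at most $C$.

Write $y_s^i=x_s-(1+x_{s,i})e_i-d^i_s$, so that $d_s^i$ has zero $i$th coordinate and $d_0^i=0$. Its derivative is $V(x_s)-V(y_s^i)$ with the $i$th coordinate set to zero. Because $V$ is affine in $x_i$,
\[
|\dot d^i_s|\le2|\partial_iV(x_s)|+C|d^i_s| .
\]
Gronwall's inequality gives $|d^i_s|\le C\int_{-K}^K|\partial_iV(x_v)|\,dv$, and hence
\begin{equation}
\sum_i|d_s^i|^2\le C.\label{dsum}
\end{equation}

Let $A$ stand for $V$ or $Z$, and let $C_A$ stand for $C$ or $CQ$ respectively. Dropping the index $s$, affinity in $x_i$ gives $A(y^i)=A(x-d^i)-(1+x_i)\partial_iA(x-d^i)$. Expanding both terms around $x$ yields
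\begin{gather*}
A(x)-A(y^i)=\nabla A(x)(e_i+d^i)+R^A_i,\\
|R_i^A|\le C_A|d^i|^2+2|\nabla\partial_iA(x)|\,|d^i|+|x_i|\,|\partial_iA(x)| .
\end{gather*}
By (\ref{dsum}) and the Cauchy--Schwarz inequality, $\sum_i|R_i^A|\le C_A$ at each $s$.

Now let $z_s^i=e_i+d_s^i-\mathcal J_se_i$, so that $z_0^i=0$. Apply the expansion with $A=V$, and recall that $\partial_iV_i=0$. This gives
\[
|\dot z^i_s-\nabla V(x_s)z_s^i|\le|R_i^V|+|\nabla V_i(x_s)|\,|d_s^i| .
\]
The right side sums over $i$ to at most $C$. Gronwall's inequality then gives $\sum_i|z_s^i|\le C$. Since
\[
Z(x_s)-Z(y_s^i)-\nabla Z(x_s)\mathcal J_se_i=\nabla Z(x_s)z_s^i+R_i^Z,
\]
the first bound in (\ref{loo}) follows. The second follows from the first and from $\sum_i|\nabla Z(x_s)\mathcal J_se_i|^2=|\nabla Z(x_s)\mathcal J_s|^2\le CQ^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
By (\ref{apriori}) and $\E Q^2\le C$, the sequence $\omega_n$ is tight in $C^1[-K,K]$ for each $K$. A diagonal argument gives the limit $\omega$. The suprema of $|\omega|$ and $|\omega'|$ on bounded intervals are square integrable.

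\emph{Step 1: integration by parts.} Call a functional \emph{regular} if it has the form
\[
\Theta(\omega)=\chi\Big(\int\rho_1(\omega(s))\,\lambda_1(ds),\dots,\int\rho_q(\omega(s))\,\lambda_q(ds)\Big).
\]
Here the $\lambda_j$ are finite signed measures on some $[-K,K]$, the functions $\chi$ and $\rho_j$ have bounded continuous first and second derivatives, and $\chi$ is bounded. Let
\[
\mathcal D\Theta(\omega)=\frac{d}{dv}\Theta(T_v\omega)\Big|_{v=0}=\sum_j\partial_j\chi\int\nabla\rho_j(\omega(s))\,\omega'(s)\,\lambda_j(ds).
\]
We claim that
\begin{equation}
\E[m(0)\Theta(\omega)]=\E[\mathcal D\Theta(\omega)].\label{stein}
\end{equation}

When $x_i=-1$, the operator $\E_x$ puts no weight on sets containing $i$, and the $i$th term of $M(x)$ vanishes. Then neither $Z(x)$ nor any $V_j(x)$ with $j\ne i$ involves $W_i$. Let $\Theta^i$ be $\Theta$ evaluated at the path $Z(y^i_\cdot)$ if $y^i$ exists on $[-K,K]$, and zero otherwise. It is a bounded function of $(W_j)_{j\ne i}$. Given these observations $V_i(0)$ has mean zero, so
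\begin{equation}
\E\sum_iV_i(0)\Theta^i=0.\label{zero}
\end{equation}
Since $V(0)=\E_0u^\circ$, H\"older's inequality and (\ref{mom}) bound the contribution of $G_n^c$ to (\ref{zero}) by
\[
C\sqrt n\,(\E|V(0)|^4)^{1/4}\Pr(G_n^c)^{3/4}\le Cn^{-1/16}.
\]

On $G_n$, a second-order Taylor expansion and (\ref{loo}) give
\[
\Theta(\omega_n)-\Theta^i=\sum_j\partial_j\chi\int\nabla\rho_j(\omega_n(s))\,\nabla Z(x_s)\mathcal J_se_i\,\lambda_j(ds)+R_i,\qquad\sum_i|R_i|\le CQ^2 .
\]
Multiply by $V_i(0)$ and sum over $i$. The flow satisfies $\mathcal J_sV(0)=V(x_s)$, and $\nabla Z(x_s)V(x_s)=\omega_n'(s)$. Also $\sum_iV_i(0)=m_n(0)$ and $\max_i|V_i(0)|\le\delta_n$. Hence, on $G_n$,
\[
\Big|m_n(0)\Theta(\omega_n)-\sum_iV_i(0)\Theta^i-\mathcal D\Theta(\omega_n)\Big|\le C\delta_nQ^2 .
\]
Together with (\ref{zero}), this shows that $\E[m_n(0)\Theta(\omega_n)-\mathcal D\Theta(\omega_n)]\to0$. The integrand is a continuous function of $\omega_n\in C^1[-K,K]$ and is bounded by $CQ$, so it is uniformly integrable. This proves (\ref{stein}).

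\emph{Step 2: change of measure.} Fix $s>0$. Let $\Psi\ge0$ be a bounded smooth function of finitely many values of the path, with bounded first and second derivatives. Let $\chi_j$ be smooth compactly supported functions that increase from nonnegative values to one. Define
\[
\Psi_j(\omega)=\Psi(\omega)\,\chi_j\Big(\int_{-s}^0\sqrt{1+m^2}\Big),\qquad \Theta_v(\omega)=\Psi_j(T_v\omega)J_v(\omega),\quad0\le v\le s .
\]
Wherever $\Psi_j(T_v\omega)\neq0$, the integral $\int_0^vm$ is bounded by a constant. So $\Theta_v$ is regular. The shift derivative of $\int_0^vm$ is $m(v)-m(0)$, while its derivative in $v$ is $m(v)$. Therefore
\[
\frac{d}{dv}\Theta_v=\mathcal D\Theta_v-m(0)\Theta_v .
\]
The right side is dominated by an integrable variable and has mean zero by (\ref{stein}). Thus $\E\Theta_s=\E\Theta_0$.

Letting $j\to\infty$ gives (\ref{qi}) for $\Psi$. Taking $\Psi=1$ shows that both sides of (\ref{qi}) define probability measures. They agree on smooth cylinder functions, so they coincide. Finally, applying (\ref{qi}) at time $s$ to the functional $\Psi(T_{-s}\omega)J_{-s}(\omega)$ gives (\ref{qi}) at time $-s$.
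\end{proof}

\begin{proof}[Proof of Lemma \ref{l4}]
We begin with a deterministic covering argument. Let $\kappa=\alpha/(1-\alpha)\le1$ and $D>3H$. For a positive continuous function $w$ on $[0,D]$, let
\[
E=\Big\{r\in[H,D-2H]:\ \int_r^{r+2H}w+\int_{r+H}^{r+2H}w\le\kappa\int_{r-H}^rw\Big\}.
\]
We claim that
\begin{equation}
\int_Ew\le\alpha\int_0^Dw.\label{cover}
\end{equation}
The set $E$ is closed. Let $r_1$ be its first point, and let $r_{k+1}$ be its first point that is at least $r_k+2H$. The finitely many intervals $I_k=[r_k,r_k+2H]$ cover $E$ and have disjoint interiors.

Let $a_k$ be the $w$-mass of $I_k$, and let $b_k$ be the mass of its second half, with $b_0=0$. Let $c_k$ be the mass of the gap between $I_{k-1}$ and $I_k$, where the first gap is $[0,r_1]$. The interval $[r_k-H,r_k]$ lies in the union of that gap and the second half of $I_{k-1}$. Hence $a_k+b_k\le\kappa(c_k+b_{k-1})$. Summing and using $\kappa\le1$,
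\[
\sum_ka_k\le\kappa\sum_kc_k\le\kappa\Big(\int_0^Dw-\sum_ka_k\Big).
\]
This proves (\ref{cover}).

For $v\in[0,D]$, let $R_v(\omega)=\int_{-v}^{D-v}J_s\,ds$. Then $R_v(\omega)=J_s(\omega)R_{v+s}(T_s\omega)$. For measurable $\Psi(\omega,v)\ge0$, substitute $r=v+s$ and use (\ref{qi2}) to get
\begin{align*}
\int_0^D\E\Big[\int_{-v}^{D-v}\Psi(T_s\omega,v+s)\frac{J_s}{R_v}\,ds\Big]dv
&=\int_0^D\!\!\int_0^D\E\Big[\frac{\Psi(T_{r-v}\omega,r)}{R_r(T_{r-v}\omega)}\Big]dv\,dr\\
&=\int_0^D\E\Big[\frac{\Psi(\omega,r)}{R_r(\omega)}\int_0^DJ_{v-r}\,dv\Big]dr
=\int_0^D\E\Psi(\omega,r)\,dr .
\end{align*}
Take $\Psi(\omega,r)=1\{\pi_H(\omega)\le\alpha,\ H\le r\le D-2H\}$. By (\ref{cover}) with $w(r)=J_{r-v}$, the bracket on the left is at most $\alpha$. So $(D-3H)\Pr(\pi_H(\omega)\le\alpha)\le\alpha D$. Let $D\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l5}]
We treat the forward steps; the backward steps are symmetric. Condition on data in $G_n$, and apply Lemma \ref{l2} with $K=2H$. Let $k^*$ be the first $k$ with $|\hat x_k-x_{kh}|>1/4$, or $2N$ if there is none. For large $n$ and $k<k^*$, the point $x=\hat x_k$ lies in $[-1/2,1/2]^n$ and in a fixed ball. At such a point no probability is truncated, and Lemma \ref{l1} and (\ref{ident}) give
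\[
|\E_xu-V(x)|\le C\|u-u^\circ\|+C\delta_n,\qquad \E_x|u|^2+\E_x\zeta^2\le C\big\||u^\circ|^2+\zeta^2\big\| .
\]
By (\ref{mom}), the first bound is $o_p(1)$ and the second is $O_p(1)$.

The accumulated simulation errors in $\hat x_k$ and $Y_k^\circ$, stopped at $k^*$, are martingales. Their conditional second moments are at most $2Nh^2\,O_p(1)=O_p(h)$. By Doob's inequality their maxima are $o_p(1)$. Since $V$ is bounded and Lipschitz on the ball, the discrete Gronwall inequality gives
\[
\max_{k\le k^*}|\hat x_k-x_{kh}|=o_p(1).
\]
In particular $k^*=2N$ with probability approaching one.

The function $\E_x\zeta$ is Lipschitz on the ball with constant $C\|\zeta\|=O_p(1)$. So, uniformly in $k$,
\[
Y_k^\circ=\int_0^{kh}\E_{x_s}\zeta\,ds+o_p(1),\qquad|\hat x_k|^2=\int_0^{kh}2x_s'V(x_s)\,ds+o_p(1).
\]
Adding these and using (\ref{ident}) proves the first claim of part (a). The second follows by Riemann approximation, because $m_n$ is uniformly $O_p(1)$ on $[-H,2H]$.

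For part (b), Lemma \ref{l1} bounds the conditional expectation of the sum over $k<k^*$ by $C\|a_n\|$, and $\E\|a_n\|^2=\E a_n^2$.
\end{proof}

\section{Proof of Theorem \ref{t2}}

By (\ref{bind}), (\ref{decomp}) and Lemma \ref{l5}, uniformly in $k$ and in bounded $y$,
\begin{equation}
\log w_k(\nu+y/\sqrt n)=-\int_0^{kh}m_n+ykh+o_p(1).\label{local}
\end{equation}
In particular $p_n(\nu)=\pi_H(\omega_n)+o_p(1)$. The process $m_n$ depends only on the data, so this proves part (a).

\subsection{Proof of Part (b)}

We use the following lemma, proved in the next subsection.

\begin{lemma}\label{l6}
Under Assumptions \ref{a1} and \ref{a2} and condition \textup{(\ref{bind})}, $\eta$ can be chosen with the following property. For every $\varepsilon>0$ there are $a,c>0$ such that every limit $\omega=(m,\ell)'$ in Lemma \ref{l3} satisfies:
\begin{enumerate}
\item[\textup{(i)}] $\Pr(\omega\in\Gamma)\ge1-\varepsilon$, where $\Gamma=\{|\ell(0)|\le a,\ \ell'(0)\ge c\}$;
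\item[\textup{(ii)}] almost surely, $\ell'(s)\ge c$ implies $\ell'(r)\ge c$ for all $r\ge s$.
\end{enumerate}
\end{lemma}

By property (ii), the set $\{s:T_s\omega\in\Gamma\}$ has diameter at most $2a/c$. Let $R=\int_\R J_s\,ds$. By (\ref{qi2}),
\[
\E[1_\Gamma(\omega)R]=\E\int_\R1_\Gamma(T_{-s}\omega)\,ds\le2a/c .
\]
Since $\varepsilon$ is arbitrary, $R<\infty$ almost surely. We have $R(T_s\omega)=R(\omega)/J_s$. So for $\Psi\ge0$, (\ref{qi2}) gives
\begin{equation}
\E\int_\R\Psi(T_s\omega)\frac{J_s}{R}\,ds=\int_\R\E\frac{\Psi(T_s\omega)}{R(T_s\omega)}\,ds=\int_\R\E\frac{\Psi(\omega)J_{-s}}{R(\omega)}\,ds=\E\Psi(\omega).\label{orbit}
\end{equation}
Let $\pi_\infty(\omega)=\int_0^\infty J_s\,ds/R$. Then $\pi_\infty(T_s\omega)=\int_s^\infty J_r\,dr/R$. Taking $\Psi=1\{\pi_\infty\le\beta\}$ in (\ref{orbit}), for $\beta\in(0,1)$, shows that $\pi_\infty$ is uniform on $[0,1]$.

Let $H\ge2a/c$ and $\rho_H=\int_{|s|>H}J_s\,ds/R$. If $\omega\in\Gamma$, then $T_s\omega\notin\Gamma$ for all $|s|>H$. So (\ref{orbit}) with $\Psi=1-1_\Gamma$ gives $\E[1_\Gamma\rho_H]\le\varepsilon$, and hence $\E\rho_H\le2\varepsilon$.

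The numerator and denominator of $\pi_H$ each differ from those of $\pi_\infty$ by at most $\rho_HR$. Thus $|\pi_H-\pi_\infty|\le4\rho_H$, and Markov's inequality gives
\[
\Pr(\pi_H(\omega)<\alpha)\ge\Pr(\pi_\infty<\alpha-\sqrt\varepsilon)-8\sqrt\varepsilon\ge\alpha-9\sqrt\varepsilon .
\]
This holds for every limit $\omega$. By the continuity of $p_n$, the event $p_n(\nu)<\alpha$ implies $L_n>\nu$. The portmanteau theorem therefore gives $\liminf_n\Pr(L_n>\nu)\ge\alpha-9\sqrt\varepsilon$ for all $H\ge2a/c$. Theorem \ref{t1}(a) supplies the upper bound. \qed

\subsection{Proof of Lemma \ref{l6}}

In both cases below $\E\ell_n(0)^2\le\E\eta^2\le C$, so $a$ can be chosen by Chebyshev's inequality. The $o_p(1)$ terms are uniform over bounded ranges of $s$, and over $x,y$ in the intersection of $[-1,1]^n$ with a fixed ball. This uniformity follows from Lemma \ref{l1}.

\emph{Under Assumption \ref{a2}\textup{(i)}.} Let $b_i=n^{-1/2}f^\circ(W_i)$ and $\eta(S)=2\sum_{i\in S}b_i$. Then $\E\eta^2\le4\sigma^2$ and $\Lambda(x)=\sum_i(1+x_i)b_i$. By (\ref{ident}) and (\ref{apriori}),
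\[
\ell_n'(s)=b'V(x_s)=\E_{x_s}[b'u^\circ]+o_p(1).
\]
Now $b'u^\circ=(2/n)\sum_{i\notin S}f^\circ(W_i)\hat g_S^\circ(W_i)$. Conditioning on $S$ and $(W_i)_{i\in S}$ shows that this differs from $\mathrm{Cov}_F(f,\hat g_S)$ by a term with second moment $O(1/n)$. The variable $(c_0-\mathrm{Cov}_F(f,\hat g_S))_+$ is bounded and tends to zero in probability, so it tends to zero in mean square. Hence $\ell_n'(s)\ge c_0-o_p(1)$. In the limit $\ell'\ge c_0$ everywhere, and both properties hold with $c=c_0$.

\emph{Under Assumption \ref{a2}\textup{(ii)}.} Let
\[
\phi(S)=n^{-1/2}\sum_{i\in S}\big(\hat g_S(W_i)-\nu\big),\qquad\eta=2(\phi-\E\phi).
\]
Changing one pair $(W_i,\epsilon_i)$ changes the maximum $\phi$ by at most $C/\sqrt n$. The Efron--Stein inequality then gives $\E\eta^2\le C$. Define
\[
a_i^+(S)=n^{-1/2}\big(\hat g_{S\cup\{i\}}(W_i)-\nu\big),\qquad a_i^-(S)=n^{-1/2}\big(\hat g_{S\setminus\{i\}}(W_i)-\nu\big).
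\]
Because the rule is a maximizer,
\begin{equation}
a_i^-\le\phi(S\cup\{i\})-\phi(S\setminus\{i\})\le a_i^+.\label{sand}
\end{equation}

The law of $S\setminus\{i\}$ has density at most $2$ with respect to the law of $S$. So (\ref{bind}) gives $\E|a^--\xi|^2\le2\E(\nu-F\hat g_S)^2\to0$. Since $0\le a_i^+-a_i^-\le C/\sqrt n$,
\[
\E|a^+-a^-|^2\le\frac{C}{\sqrt n}\sum_i\E(a_i^+-a_i^-)\le C\Big(\frac2n\E\sum_{i\in S}\big(\hat g_S(W_i)-\nu\big)+2\E(\nu-F\hat g_S)\Big).
\]
By $F\hat g_S\le\nu$ and Jensen's inequality, the first term in parentheses is at most $2\E\sup_g|n^{-1}\sum_{i=1}^ng(W_i)-Fg|$. Hence $\E|a^\pm-\xi|^2\to0$, and
\begin{equation}
|\E_xa^\pm-V(x)|=o_p(1).\label{apm}
\end{equation}
We have $\partial_i\Lambda(x)=\E_x[\phi(S\cup\{i\})-\phi(S\setminus\{i\})]$. So (\ref{sand}) and (\ref{apm}) give $|\nabla\Lambda(x)-V(x)|=o_p(1)$, and therefore
\begin{equation}
\ell_n'(s)=|V(x_s)|^2+o_p(1).\label{speed}
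\end{equation}
Also $|V(0)-\E_0u|=o_p(1)$ by (\ref{mom}). Property (i) now follows from the last condition in Assumption \ref{a2}(ii).

For property (ii), generate $S\sim P_x$ and $S'\sim P_y$ from the same $n$ independent uniform variables. The optimality of $\hat g_S$ and $\hat g_{S'}$ implies
\[
\sum_i\big(1\{i\in S\}-1\{i\in S'\}\big)\big(\hat g_S(W_i)-\hat g_{S'}(W_i)\big)\ge0 .
\]
Take expectations over the uniform variables and multiply by $2/\sqrt n$. The $i$th term becomes $(x_i-y_i)(\E_xa_i^+-\E_ya_i^-)$ if $x_i\ge y_i$, and $(x_i-y_i)(\E_xa_i^--\E_ya_i^+)$ otherwise. By (\ref{apm}),
\[
(x-y)'\big(V(x)-V(y)\big)\ge-o_p(1).
\]
Thus, for fixed $v>0$, the quantity $|x_{s+v}-x_s|^2$ is nondecreasing in $s$ up to $o_p(1)$. On $G_n$, the ratio $|x_{s+v}-x_s|/v$ differs from $|V(x_s)|$ by at most $Cv$. Use (\ref{speed}), and let $n\to\infty$ and then $v\to0$. This shows that $\ell'$ is almost surely nondecreasing, which gives property (ii). \qed

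\subsection{Proof of Part (c)}

Let $b_i=n^{-1/2}(g^*(W_i)-Fg^*)$, $X_n=\sum_ib_i$ and $\zeta^*(S)=2\sum_{i\notin S}b_i$. Conditioning on the observations used for selection shows that
\[
\E|\xi-b|^2+\E(\zeta-\zeta^*)^2\le C\,\E\,\mathrm{Var}_F(\hat g_S-g^*)\to0 .
\]
By Lemma \ref{l1}, uniformly on balls, $|V(x)-b|=o_p(1)$ and $\E_x\zeta=X_n-x'b+o_p(1)$. Hence $|x_s-sb|=o_p(1)$. Since $|b|^2\to_p\sigma_*^2$, (\ref{ident}) gives $m_n(s)=X_n+\sigma_*^2s+o_p(1)$, uniformly on bounded intervals.

Let $\varrho_H(z)$ be the value of $\pi_H$ when $J_s=\exp(zs-\sigma_*^2s^2/2)$. It is continuous and increases strictly from zero to one. By (\ref{local}),
\[
p_n(\nu+y/\sqrt n)=\varrho_H(y-X_n)+o_p(1),
\]
uniformly over bounded $y$. Since $X_n=O_p(1)$ and $p_n$ is nondecreasing, $\sqrt n(L_n-\nu)=X_n-q_H+o_p(1)$, where $\varrho_H(-q_H)=\alpha$. Finally, $\varrho_H(z)\to\Phi(z/\sigma_*)$ as $H\to\infty$, so $q_H\to\sigma_*\Phi^{-1}(1-\alpha)$. \qed

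\end{document}
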